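\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,paralist}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\expv}{\mathbb{E}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\hd}{\mathrm{h}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SAT}[1]{\llbracket #1\rrbracket}
\newcommand{\kw}[1]{\ \textbf{#1}\ }

\begin{document}

\title{Lower Bounds for Termination Analysis of Probabilistic Programs through Positivstellens\"atze}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chatterjee, Fu and Goharshady prove termination of probabilistic programs by searching for a polynomial ranking supermartingale (pRSM) together with Handelman, Putinar or Schm\"udgen certificates for its defining inequalities. We study what these certificates cost on loops with linear guards that do have a pRSM of low degree. Our lower bounds allow the search to use pRSMs of every degree. Invariants are required to hold for all initial valuations in the guard, and in the first two results they are polyhedral.

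First, on bounded guards, where the method is semi-complete, a loop with quadratic assignments and a quadratic pRSM can require certificates of doubly exponential degree. Doubly exponential degree also suffices, for rational inputs whose assignments and pRSM have fixed degree.
Second, on unbounded guards, the method fails at all degrees on a $\pm1$ random walk in a three-dimensional cone, although a quadratic pRSM exists. For mean-zero random walks in two variables it is complete.
Third, we construct a family of affine loops that differ only in their real-valued probabilities and share a quartic pRSM. Every countable hierarchy of semidefinite certificates that is chosen independently of the probabilities fails on almost every member of this family.
\end{abstract}

\section{Introduction}

\noindent{\em Ranking Supermartingales.}
A ranking supermartingale is a function of the program state that is non-negative and drops by a fixed amount in expectation at each step. A probabilistic program that has one terminates in finite expected time~\cite{CS13,FH15}. Linear ones can be found by linear programming~\cite{CS13,CFNH16}, but already a fair gambler's ruin needs a quadratic one. Chatterjee, Fu and Goharshady~\cite{CFG16} therefore introduced \emph{polynomial ranking supermartingales} (pRSMs), and gave two ways to find one of a prescribed degree. The first is quantifier elimination, which is complete. The second, proposed as the efficient alternative, asks that each defining inequality have a certificate of the form given by the Positivstellensatz of Handelman, Putinar or Schm\"udgen. This turns synthesis into linear or semidefinite programming.

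\smallskip\noindent{\em Basic Completeness Questions.}
The second method is \emph{semi-complete} for loops with a compact guard and a demonic choice between two assignments: it finds a pRSM, if there is one, once the degree of the certificates is high enough~\cite[Remark~6]{CFG16}. This leaves three questions. How high is high enough? Is compactness needed, given that the method also solves the two unbounded benchmarks of~\cite{CFG16}? If it is needed, would a better Positivstellensatz remove the need?

\smallskip\noindent{\em Previous Results.}
The closest results are of three kinds.
\begin{compactitem}
\item \emph{Certificates for a Given Polynomial.}
Stengle~\cite{Ste96} used approximation theory to prove degree lower bounds for Schm\"udgen's theorem, and Baldi and Slot~\cite{BS24} did so for Putinar's theorem on the cube. The optimal dependence on the positivity margin was recently determined~\cite{B+26,ZG26}. Scheiderer~\cite{Sch18} proved that, outside Hilbert's cases, the non-negative polynomials of a given degree have no semidefinite representation.
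\item \emph{Existence of Polynomial Witnesses.}
A terminating deterministic single-path loop with a compact guard and a continuous semialgebraic update has a polynomial ranking function~\cite{NOW20}. For differential equations, there are exponential lower bounds on the degree of the Lyapunov function itself~\cite{ZZG26}.
\item \emph{Witnesses with Certificates.}
Ahmadi and Parrilo~\cite{AP13} showed that sums of squares can miss a Lyapunov function of a given degree. They also showed that for homogeneous vector fields the loss is repaired by passing to a Lyapunov function of higher degree. For barrier certificates on unbounded domains, Wu et al.~\cite{Wu24} use homogenization to obtain constraints that are sound when a slack parameter is zero and complete when it is positive.
\end{compactitem}
A polynomial that is hard to certify does not answer our questions, because the algorithm chooses which polynomials to certify. As~\cite{AP13} shows, this freedom can remove the obstruction. We know of no earlier lower bound that applies to \emph{all} pRSMs of a program that has a pRSM of low degree.

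\smallskip\noindent{\em Our Contributions.}
All guards are conjunctions of non-strict linear inequalities, and invariants must hold for every initial valuation in the guard. In items 1--3 the invariants are such conjunctions too.
\begin{compactenum}
\item \emph{The Cost of Semi-Completeness.}
We give loops with a bounded guard, $n+4$ variables, quadratic assignments and a quadratic pRSM that need certificates of degree $2^{2^{\Omega(n)}}$. With four variables and affine assignments, the degree can be exponential in the input size (Theorem~\ref{thm:lower}). For rational inputs and fixed degrees we prove corresponding doubly and singly exponential upper bounds (Theorem~\ref{thm:upper}). On both families, quantifier elimination is faster by one exponential.
\item \emph{Incompleteness on Unbounded Guards.}
A $\pm1$ random walk in a cone in $\Rset^3$ has a quadratic pRSM, but none of its pRSMs has certificates (Theorem~\ref{thm:walk}). Among mean-zero random walks, three variables is the minimum (Theorem~\ref{thm:plane}).
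\item \emph{Separation of the Three Methods.}
Handelman and Putinar certificates prove termination of incomparable sets of gambler's-ruin loops, even with no bound on degrees (Theorem~\ref{thm:gamblers}).
\item \emph{No Semidefinite Repair.}
We give affine loops with a common unbounded guard and a common quartic pRSM, whose probabilities depend on a real parameter vector. Take any countable hierarchy of semidefinite certificates that does not depend on the parameter. Each level fails for some rational parameter, and the whole hierarchy fails for almost every parameter (Theorem~\ref{thm:sdp}).
\end{compactenum}

\smallskip\noindent{\em Technical Contributions and Novelty.}
The new ingredients are three ways to control all pRSMs of a loop at once. For bounded guards we build a closed flow of probability mass that certificates of low degree cannot tell from an infinite run. For random walks we show that the variance of the steps caps the degree of every pRSM. For the last result we design a loop in which the expected decrease of every pRSM along one branch is a constant multiple of a prescribed polynomial. The known tools that we combine with these are credited where they are used.

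\smallskip\noindent{\em Organization of the Paper.}
Sect.~\ref{sect:loops} fixes the model and a running example. Sect.~\ref{sect:bounded} treats bounded guards, Sect.~\ref{sect:unbounded} random walks, and Sect.~\ref{sect:sdp} general semidefinite certificates. Sect.~\ref{sect:conclusion} lists what remains open. Full proofs are in the appendices.

\section{Probabilistic Loops}\label{sect:loops}

\subsection{Basic Notations and Concepts}

A polynomial is \emph{linear} if its degree is at most one. A \emph{form} is a homogeneous polynomial, and the \emph{leading form} of a non-zero polynomial is its homogeneous part of highest degree. We write $\Delta$ for the Laplacian. For a finite set $\Gamma$ of linear polynomials, $\SAT{\Gamma}$ is the polyhedron on which they are all non-negative.

\begin{definition}[Certificates]
A \emph{Schm\"udgen certificate} for a polynomial $f$ over $\Gamma$ writes $f$ as a finite sum of terms $\sigma g_1\cdots g_j$, where $\sigma$ is a sum of squares, $j\ge0$ and $g_1,\dots,g_j\in\Gamma$. It is a \emph{Putinar certificate} if $j\le1$ in every term, and a \emph{Handelman certificate} if every $\sigma$ is constant. Its \emph{degree} is the largest degree of a term. We let $T_k(\Gamma)$ be the set of polynomials with a Schm\"udgen certificate of degree at most $k$, and $T(\Gamma):=\bigcup_kT_k(\Gamma)$.
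\end{definition}
Equal factors can be moved into $\sigma$ in pairs, so $T(\Gamma)$ is the usual preordering. The algorithm of~\cite{CFG16} bounds the degree of $\sigma$, or the number of factors. Its certificates have degree at most that bound plus $|\Gamma|$.

\subsection{Loops and Their Termination Proofs}

\noindent{\bf The Syntax.}
We consider loops
\[
\textbf{while}\ \vec{x}\in G\kw{do}\textbf{if}\star\kw{then}\vec{x}:=f_1(\vec{x},\vec{r})\kw{else}\vec{x}:=f_2(\vec{x},\vec{r})\kw{fi}\textbf{od}
\]
and loops whose body is a single assignment. The \emph{guard} $G=\SAT{\Gamma}$ is a non-empty polyhedron, the choice $\star$ is demonic, and the $f_i$ are polynomial maps. The sampling variables $\vec{r}$ are independent, range over bounded intervals, and are drawn afresh in each iteration. The loop is \emph{affine} if each $f_i(\cdot,\vec{r})$ is affine. A random choice among finitely many updates $u_1,u_2,\dots$ is the single assignment $r_1u_1+(1-r_1)(r_2u_2+\cdots)$ with suitably biased bits $r_j$. For a polynomial $V$ we put
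\[
\pre_iV(\vec{x}):=\expv\,V(f_i(\vec{x},\vec{r})),\qquad D_iV:=V-\pre_iV,
\]
and we drop the index when there is only one assignment.

\smallskip\noindent{\bf Invariants and pRSMs.}
The non-terminal labels are the loop head $\hd$, the choice $\star$, and the assignments $1,2$. An \emph{invariant} gives each label $\ell$ a semialgebraic set $I(\ell)$ that contains all valuations reachable at $\ell$ from initial valuations in $G$. In particular $I(\ell)\supseteq G$. It is \emph{polyhedral} if each $I(\ell)$ is given by a conjunction of non-strict linear inequalities. The next definition specializes~\cite[Definition~8]{CFG16} to our loops, with the decrement normalized to $1$ as in their algorithm.

\begin{definition}[pRSM]\label{def:prsm}
A \emph{pRSM} for $I$ is a family of polynomials $\eta_\ell$ that satisfies the following \emph{conditions}: $\eta_\ell\ge0$ on $I(\ell)$ for each $\ell$, and for $i=1,2$,
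\begin{align*}
\eta_\hd-\eta_\star-1&\ge0\ \text{ on }I(\hd)\cap G, &
\eta_\star-\eta_i-1&\ge0\ \text{ on }I(\star),\\
\eta_i-\pre_i\eta_\hd-1&\ge0\ \text{ on }I(i).
\end{align*}
For a single assignment, $\eta_1$ replaces $\eta_\star$ in the first displayed condition and the second is omitted. A loop \emph{has a pRSM} if it has one for some invariant.
\end{definition}

\begin{definition}[Termination Proof]
A Schm\"udgen (resp.\ Putinar, Handelman) \emph{proof} for a loop consists of a polyhedral invariant, a pRSM of any degree, and a certificate of that kind for each condition, over the inequalities that describe its domain. The \emph{degree} of the proof is the largest degree of its certificates.
\end{definition}
With a polyhedral invariant, every successful run of the algorithm of~\cite{CFG16} yields such a proof. Lower bounds for Schm\"udgen proofs apply to all three kinds. The following lemma, proved in Appendix~\ref{app:basic}, lets us work with a single polynomial.

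\begin{lemma}\label{lem:basic}
\begin{compactenum}[(a)]
\item For every pRSM, $V:=\eta_\hd$ satisfies $V\ge0$ and $D_iV\ge1$ on $G$.
\item If the pRSM belongs to a proof of degree $k$, then $V$ and all $D_iV-1$ have certificates over $\Gamma$ of the same kind and of degree at most $k$.
\item Let $H$ be a polyhedron that contains $G$ and all sets $f_i(G,\vec{r})$. If $V\ge0$ on $H$ and all $D_iV\ge1$ on $G$, then there is a pRSM of degree $\deg V$ for a polyhedral invariant. Certificates of one kind and of degree at most $k$ for these inequalities give a proof of that kind and of degree at most $k$.
\end{compactenum}
\end{lemma}

\begin{example}[Running Example]\label{ex:cone}
Let $\Gamma_0$ consist of the six forms $z\pm x$ and $z\pm\frac35x\pm\frac45y$, and let
\[
C:=\SAT{\Gamma_0},\qquad F:=5z^2-3x^2-3y^2 .
\]
Each member of $\Gamma_0$ is $z-\vec{u}\cdot(x,y)$ for a unit vector $\vec{u}$. Hence $C$ contains the cone $z\ge\sqrt{x^2+y^2}$, and
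\begin{equation}\label{eq:acute}
\nabla g\cdot\nabla g'=1+\vec{u}\cdot\vec{u}'\ge0\qquad\text{for all }g,g'\in\Gamma_0 .
\end{equation}
The section of $C$ at $z=1$ is the hexagon with vertices $(\pm1,\pm\frac12)$ and $(0,\pm\frac54)$. Since $3\cdot\frac{25}{16}<5$, we have $F\ge0$ on $C$. Let $W$ be the loop
\[
\textbf{while}\ (x,y,z)\in C\kw{do}(x,y,z):=(x+r_1,\,y+r_2,\,z+r_3)\kw{od}
\]
where the $r_j$ are uniform on $\{-1,1\}$. A step changes each member of $\Gamma_0$ by less than $3$, so it ends in $H:=C-(0,0,3)$. The polynomial $V:=F(x,y,z+3)$ is non-negative on $H$, and $DV=1$. So $W$ has a quadratic pRSM.
\end{example}

\begin{remark}
The form $F$ plays the role of Horn's copositive form~\cite{HN63}: it is non-negative on a polyhedral cone and has no certificate there. Some restriction on invariants is needed in any lower bound for a single loop, since an arbitrary invariant can simply list the inequalities that are to be certified.
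\end{remark}

\section{Bounded Guards: The Cost of Semi-Completeness}\label{sect:bounded}

The loops of this section belong to the semi-complete class of~\cite{CFG16}. We use the random vectors
\[
\vec{b}:=(r_1,r_2,1),\qquad \vec{c}:=s\cdot(v_1,v_2,1),
\]
where $r_1,r_2$ are uniform on $\{-1,1\}$, $s$ is uniform on $[0,1]$, and $v_1,v_2$ are uniform on $[-\frac12,\frac12]$. Let $r_0$ be uniform on $\{0,1\}$.

\begin{example}\label{ex:PN}
For an integer $N\ge1$ and $\varepsilon:=1/N$, let $P_N$ be the affine loop
\[
\begin{array}{l}
\textbf{while}\ (x,y,z)\in C\ \wedge\ z\le1\ \wedge\ 0\le w\le2\kw{do}\\
\quad\textbf{if}\star\kw{then}(x,y,z):=\varepsilon\vec{b},\quad w:=w+\varepsilon^2/8\\
\quad\textbf{else}\ (x,y,z):=\vec{c},\quad w:=w-r_0\kw{fi}\\
\textbf{od}
\end{array}
\]
in which each branch is one simultaneous assignment. Its size is $O(\log N)$.

The loop $Q_n$ has $n$ further variables $t_1,\dots,t_n$, and its guard also requires $0\le t_i\le1$. Both branches also assign $(t_1,\dots,t_n):=(\frac12,t_1^2,\dots,t_{n-1}^2)$, and the variable $t_n$ takes the place of the constant $\varepsilon$. Its size is $O(n\log n)$.
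\end{example}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a constant $c>0$ such that the following hold for all $N,n\ge1$.
\begin{compactenum}[(a)]
\item $P_N$ has a quadratic pRSM, and under every scheduler it performs at most six iterations in expectation. Every Schm\"udgen proof for $P_N$ has degree at least $cN^{1/8}$.
\item $Q_n$ has a quadratic pRSM. Every Schm\"udgen proof for $Q_n$ has degree at least $c\cdot2^{2^{n-4}}$.
\end{compactenum}
\end{theorem}

The first branch of $P_N$ always leaves the guard, because $F(\varepsilon\vec{b})=-\varepsilon^2$. Thus $F$ detects the exit at order $\varepsilon^2$. The next lemma says that a polynomial with a certificate detects it at order $\varepsilon^3$ at best. Like the bounds of~\cite{Ste96,BS24}, it rests on Markov's inequality for derivatives of polynomials. Put $\Gamma_1:=\Gamma_0\cup\{1-z\}$.

\begin{lemma}\label{lem:hide}
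There is a constant $\kappa\ge1$ such that for all $k\ge1$, all $0<\varepsilon\le k^{-2}$ and all $f\in T_k(\Gamma_1)$,
\[
\expv f(\varepsilon\vec{b})\ \ge\ -\kappa\,\varepsilon^3k^8\;\expv f(\vec{c}).
\]
\end{lemma}

So if the second branch is taken in a fraction of about $\varepsilon^2$ of the iterations, it hides the exits of the first branch unless $k^8$ is of order $1/\varepsilon$. The counter $w$ allows just this fraction. Appendix~\ref{app:lower} proves the lemma and makes this argument exact. Part (b) then follows by repeated squaring, a standard device in such bounds (see e.g.~\cite{GV02}).

The next theorem shows that the number of exponentials is right in both parts. Its proof, in Appendix~\ref{app:upper}, combines known effective bounds.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Fix $d$ and $e$. Consider loops with a bounded guard and assignments of total degree at most $e$. Assume that the coefficients, the sampling intervals and the moments up to order $de$ are given as rationals, and let $L$ be the total input size. If such a loop has a pRSM of degree at most $d$, then it has a Handelman proof of degree $2^{2^{\poly(L)}}$ whose pRSM has degree at most $d$. For a fixed number of program variables, degree $2^{\poly(L)}$ suffices.
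\end{theorem}

\begin{remark}[Comparison with Quantifier Elimination]
For these loops, Lemma~\ref{lem:basic} reduces the existence of a pRSM of degree at most $d$ to an $\exists\forall$-sentence over the reals. It can be decided in time $2^{\poly(L)}$, and in time $\poly(L)$ for a fixed number of program variables~\cite[Chapter~14]{BPR06}. By Theorem~\ref{thm:lower}, a feasible linear or semidefinite program built by the algorithm of~\cite{CFG16} from a polyhedral invariant has exponential size for $P_N$ and doubly exponential size for $Q_n$. This is consistent with the polynomial running time for \emph{fixed} degree bounds stated in~\cite{CFG16}.
\end{remark}

\section{Unbounded Guards: Random Walks}\label{sect:unbounded}

A \emph{fair walk} is a loop whose body is $\vec{x}:=\vec{x}+\xi$, where $\xi$ depends only on the sampling variables and $\expv\xi=0$. The running example is a fair walk. The results of this section are proved in Appendix~\ref{app:walk}.

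\begin{theorem}[Incompleteness]\label{thm:walk}
The loop $W$ of Example~\ref{ex:cone} has a quadratic pRSM, but it has no Schm\"udgen proof of any degree.
\end{theorem}

The leading form of a pRSM for $W$ must be non-negative and superharmonic on $C$. The cone is too wide to carry such a form of degree three or more, so larger templates are useless. (That harmonic functions govern exit times from cones is classical~\cite{Bur77}.) In degree two, \eqref{eq:acute} shows that a polynomial with a certificate cannot decrease in expectation.

No fair walk with fewer variables behaves in this way. The probabilistic core of the next statement, that a planar walk leaves a quadrant in finite expected time only if its coordinates are negatively correlated, is due to Klein Haneveld and Pittenger~\cite{KP90}.

\begin{theorem}[Completeness in the Plane]\label{thm:plane}
If a fair walk in at most two variables has finite expected termination time from every valuation in its guard, then it has a Handelman proof of degree at most two.
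\end{theorem}

On unbounded guards the choice of Positivstellensatz affects which loops can be proved terminating.

\begin{example}[Several Gamblers]
Gamblers with fortunes $x_1,\dots,x_n$ make fair unit bets while all $x_i\ge0$. Let the $r_j$ be uniform on $\{-1,1\}$. The loop $A$ has three gamblers and $\xi=(r_1,r_2,-r_1r_2)$. The loop $B$ has five gamblers and $\xi=(r_1,\dots,r_5)$.
\end{example}

\begin{theorem}[Separation]\label{thm:gamblers}
The loop $A$ has a Handelman proof of degree three and no Putinar proof. The loop $B$ has a Putinar proof of degree three and no Handelman proof.
\end{theorem}

\section{General Semidefinite Certificates}\label{sect:sdp}

One may respond to Theorem~\ref{thm:walk} with stronger certificates. We show that no such change restores semi-completeness, as long as the certificates remain semidefinite and are not tailored to the probabilities in the program.

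A set of polynomials is a \emph{spectrahedral shadow} if it equals $\{\pi(\vec{v})\mid \mathcal{B}(\vec{v})\succeq0\}$, where $\pi$ and $\mathcal{B}$ are affine maps from some $\Rset^m$ to polynomials and to symmetric matrices. These are the sets in which a semidefinite program can require an unknown polynomial to lie. They are closed under sums, intersections and linear images, and they include all finite-dimensional subspaces.

\begin{definition}[Semidefinite Hierarchy]
A \emph{semidefinite hierarchy} for a guard $G$ is a sequence $K_1,K_2,\dots$ of spectrahedral shadows whose members are non-negative on $G$. It \emph{certifies} a pRSM \emph{at level $l$} if the left-hand side of every condition in Definition~\ref{def:prsm} lies in $K_1\cup\dots\cup K_l$.
\end{definition}

\begin{remark}
There is no bound on size and no computability requirement. For a guard with non-empty interior, a single hierarchy can contain the three Positivstellens\"atze at all degrees and for all invariants with rational coefficients, polyhedral or not. It can also contain their versions with any non-zero rational sum of squares as denominator, and the sound form of homogenization in~\cite{Wu24}.
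\end{remark}

\begin{example}\label{ex:R}
Take variables $x_1,\dots,x_4,y_1,\dots,y_5$, write $y_0:=1$, and let
\[
\Gamma_2:=\{x_j\pm2y_i\mid1\le j\le4,\ 0\le i\le5\},\qquad G_2:=\SAT{\Gamma_2}.
\]
Any polynomial $p(\vec{y})$ of degree at most four can be written as $\sum_\iota c_\iota y_{\iota_1}y_{\iota_2}y_{\iota_3}y_{\iota_4}$, where $\iota$ ranges over $\{0,\dots,5\}^4$. Fix a positive integer $Z\ge\max|c_\iota|$. The affine loop $R[p]$ has guard $G_2$. In each iteration it draws $\iota$ uniformly, and then signs $(e_1,\dots,e_4)\in\{-1,1\}^4$ with probability $(1-e_1e_2e_3e_4\,c_\iota/Z)/16$. Independently it draws $(\rho_1,\dots,\rho_4)$ uniformly from $\{\frac12,\frac32\}^4$. Both branches assign
\[
x_j:=\rho_jx_j+e_jy_{\iota_j}\qquad(1\le j\le4).
\]
The first branch leaves $y_1,\dots,y_5$ unchanged, and the second simultaneously doubles them.
\end{example}

\begin{lemma}[Rigidity]\label{lem:rigid}
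If $p\ge1$ on $\Rset^5$, then $V=6^4Z\,x_1x_2x_3x_4$ yields a quartic pRSM for $R[p]$. For every pRSM of $R[p]$, of any degree and for any invariant, $D_1\eta_\hd=c\,p$ with a constant $c>0$.
\end{lemma}

The factors $\rho_j$ force $\eta_\hd$ to be affine in each $x_j$. The second branch prevents $\eta_\hd$ from supplying a polynomial multiplier for $p$. We apply the lemma to translates of the Choi--Lam form
\[
M(\vec{u}):=u_1^4+u_2^2u_3^2+u_3^2u_4^2+u_4^2u_2^2-4u_1u_2u_3u_4,
\]
which is non-negative and is not a sum of squares~\cite{CL77}. For $\vec{a}\in[0,1]^4$ let
\[
p_{\vec{a}}:=1+M(y_1-a_1y_5,\dots,y_4-a_4y_5),\qquad R_{\vec{a}}:=R[p_{\vec{a}}].
\]
We take the $c_\iota$ to be integer polynomials in $\vec{a}$ and use one $Z$ for all $\vec{a}$. The loops $R_{\vec{a}}$ then differ only in their probabilities, which are rational when $\vec{a}$ is.

\begin{theorem}[No Semidefinite Repair]\label{thm:sdp}
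The loops $R_{\vec{a}}$ have a common quartic pRSM. Nevertheless:
\begin{compactenum}[(a)]
\item For every semidefinite hierarchy for $G_2$ and every $l$, the parameters $\vec{a}$ for which some pRSM of $R_{\vec{a}}$ is certified at level $l$ lie in a proper algebraic subset of $\Rset^4$. Hence each level fails for some rational $\vec{a}$, and for almost every $\vec{a}$ all levels fail.
\item For every $\vec{a}$, the loop $R_{\vec{a}}$ has no Schm\"udgen proof, even if each condition may first be multiplied by a power of $1+|\vec{x}|^2+|\vec{y}|^2$, as in~\cite{PV99}.
\end{compactenum}
\end{theorem}

The proofs are in Appendix~\ref{app:sdp}. After Lemma~\ref{lem:rigid}, part (a) follows by Scheiderer's argument with generic translates~\cite{Sch18}, which we use in the elementary form given by Fawzi~\cite{Faw21}.

\begin{remark}[Scope]
No fixed rational loop $R_{\vec{a}}$ can defeat all hierarchies, because a hierarchy may list the rational non-negative polynomials one at a time. The theorem also does not cover searching for a denominator and a pRSM simultaneously, which is a bilinear problem.
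\end{remark}

\section{Conclusion and Future Work}\label{sect:conclusion}

Having a pRSM of low degree and having one that a Positivstellensatz can certify are far apart. With polyhedral invariants, the gap in degree can be doubly exponential on bounded guards, and it is infinite for a random walk in three variables. For affine loops with unbounded guards and real probabilities, no semidefinite hierarchy that depends only on the guard closes it. Two questions remain. Our doubly exponential bound uses quadratic assignments, and we do not know whether affine ones suffice. We also do not know whether Theorem~\ref{thm:sdp} has a counterpart for fair walks.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

All conditions hold on $G$, since $G\subseteq I(\ell)$. The left-hand sides of the three displayed conditions for branch $i$ add up to $D_iV-3$. For a single assignment, the two conditions add up to $DV-2$. This gives (a).

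By Farkas' Lemma, a linear polynomial that is non-negative on $G$ is a non-negative combination of $1$ and the members of $\Gamma$. Substitute these combinations for the non-constant inequalities of the invariant and expand. Each certificate becomes one over $\Gamma$, of the same kind and of no larger degree. Adding them as above gives (b).

For (c), let $I(\hd):=H$ and $I(\ell):=G$ otherwise. Put $\eta_\hd:=3V+2$, $\eta_\star:=3V+1$ and $\eta_i:=3V$. The left-hand side of each condition is a non-negative combination of $1$, $V$ and $D_iV-1$, and the last of these is needed only on $G$. A certificate for $V$ over the inequalities of $H$ yields one over $\Gamma$, as in (b).\qed

\medskip
We also record a standard fact for later use.

\begin{lemma}\label{lem:lead}
Suppose that the homogeneous linear parts of the members of $\Gamma$ are all positive at some point. In any certificate for $f\ne0$ over $\Gamma$, every term has degree at most $\deg f$, and the leading form of $f$ is the sum of the leading forms of the terms of degree $\deg f$.
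\end{lemma}
\begin{proof}
The leading form of a sum of squares is a sum of squares. So near the given point the leading form of each non-zero term is non-negative and not identically zero. Hence the terms of highest degree cannot cancel.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:hide} and Theorem~\ref{thm:lower}}\label{app:lower}

All constants in $O(\cdot)$ below are absolute. We need two estimates.

\smallskip\noindent{\em Coefficients.}
Let $1\le a\le6$, and let $p=\sum_jp_js^j$ have degree at most $k$. The orthonormal Jacobi polynomial of degree $m$ for the weight $s^a(1-s)$ on $[0,1]$ has maximum modulus $O((m+1)^{a+1/2})$ there~\cite[(4.3.3) and (7.32.2)]{Sze75}. By Cauchy--Schwarz, $\max_{[0,1]}|p|$ is at most $O(k^{a+1})$ times the weighted $L^2$-norm of $p$. Markov's inequality $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$, applied $j$ times, gives
\begin{equation}\label{eq:coef}
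|p_j|\le O(k^{a+1})\,\frac{(2k^2)^j}{j!}\Big(\int_0^1p(s)^2s^a(1-s)\,\mathrm{d}s\Big)^{1/2}.
\end{equation}

\noindent{\em Extrapolation.}
If $h(v_1,v_2)$ has degree at most $j$, then
\begin{equation}\label{eq:extra}
|h(\pm1,\pm1)|\le64^j\,\big(\expv\,h(v_1,v_2)^2\big)^{1/2}.
\end{equation}
Indeed, let $\mathcal{L}_m$ be the Legendre polynomials. The polynomials $\sqrt{2m+1}\,\mathcal{L}_m(2v)$ are orthonormal for the uniform distribution on $[-\frac12,\frac12]$, and $|\mathcal{L}_m(\pm2)|\le4^m$. Expanding $h$ in their products and using Cauchy--Schwarz gives the factor $\sum_{m\le j}(2m+1)16^m\le(j+1)^216^j\le64^j$.

\begin{proof}[of Lemma~\ref{lem:hide}]
By linearity we may take $f=q^2g\,(1-z)^\delta$. Here $q\neq0$ has degree at most $k$, $\delta\in\{0,1\}$, and $g$ is a product of $a\le6$ distinct members of $\Gamma_0$. If $a=0$, both expectations are non-negative. So let $a\ge1$.

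Each member of $\Gamma_0$ is at least $\frac3{10}s$ at $\vec{c}$. Thus $\expv f(\vec{c})>0$, and we scale $q$ so that $\expv f(\vec{c})=1$. Then $\expv[q(\vec{c})^2s^a(1-s)]=O(1)$. Let $q_j$ be the homogeneous part of $q$ of degree $j$, so that $q(\vec{c})=\sum_jq_j(v_1,v_2,1)s^j$. Apply \eqref{eq:coef} for each $(v_1,v_2)$, take the mean square, and apply \eqref{eq:extra}. For all four values of $\vec{b}$ we get
\[
|q_j(\vec{b})|\le O(k^{a+1})\,(128k^2)^j/j!\,.
\]
Since $\varepsilon k^2\le1$, it follows that
\[
q(\varepsilon\vec{b})=q_0+E,\qquad|q_0|=O(k^{a+1}),\qquad|E|=O(\varepsilon k^{a+3}),
\]
where $q_0$ is not random. Now $\expv f(\varepsilon\vec{b})=(1-\varepsilon)^\delta\varepsilon^aX$ with $X:=\expv[g(\vec{b})(q_0+E)^2]$, and $|g(\vec{b})|=O(1)$. There are three cases.
\begin{compactitem}
\item If $a=1$, then $\expv g(\vec{b})=1$. So $X\ge q_0^2-|q_0|\,O(\varepsilon k^4)-O(\varepsilon^2k^8)$, which is at least $-O(\varepsilon^2k^8)$ by completing the square.
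\item If $a=2$, then $\expv g(\vec{b})=1+\vec{u}\cdot\vec{u}'\ge0$ as in \eqref{eq:acute}. So $X\ge-O(k^3\cdot\varepsilon k^5)-O(\varepsilon^2k^{10})\ge-O(\varepsilon k^8)$.
\item If $a\ge3$, then $X\ge-O(k^{2a+2})$, and $\varepsilon^ak^{2a+2}=\varepsilon^3k^8(\varepsilon k^2)^{a-3}\le\varepsilon^3k^8$.
\end{compactitem}
In each case $\varepsilon^aX\ge-O(\varepsilon^3k^8)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
{\em The pRSM for $P_N$.}
We have $F(\vec{b})=-1$ and $\expv F(\vec{c})=\frac13(5-\frac14-\frac14)=\frac32$. So $V_0:=F+4w$ satisfies
\[
D_1V_0=F+\varepsilon^2/2,\qquad D_2V_0=F+1/2 .
\]
Both are positive on the compact guard. Scale $V_0$ so that both are at least $1$, and add a constant to make it non-negative on a box that contains the guard and its successors. Then Lemma~\ref{lem:basic}(c) applies.

In each iteration, with probability at least $\frac12$, either the loop exits or $w$ drops by $1$. Three such events end the loop, so the expected number of iterations is at most six.

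\smallskip\noindent{\em The lower bound for $P_N$.}
Let $\Gamma$ describe the guard. By Lemma~\ref{lem:basic}(b), a proof of degree $k$ gives a polynomial $V$ with
\begin{equation}\label{eq:cert}
D_1V-1\in T_k(\Gamma),\qquad D_2V-1\in T_k(\Gamma).
\end{equation}
Here $k\ge1$, since $V\in T_k(\Gamma)$ is not constant. We show that \eqref{eq:cert} implies $8\kappa\varepsilon k^8>1$, which gives the bound with $c=(8\kappa)^{-1/8}$.

Suppose that $8\kappa\varepsilon k^8\le1$, and put $J:=8N^2$. Then $\varepsilon\le k^{-2}$ and $J\kappa\varepsilon^3k^8\le1$. For $0\le j\le2J$ let
\[
m_j:=\min(j,2J-j),\qquad\beta_j:=\expv V(\varepsilon\vec{b},j/J),\qquad\gamma_j:=\expv V(\vec{c},j/J).
\]
Substituting $w=j/J$ maps $T_k(\Gamma)$ into $T_k(\Gamma_1)$. Since $m_j\le J$, Lemma~\ref{lem:hide} shows that the functional
\[
\Lambda_j(f):=\frac{m_j\,\expv f(\varepsilon\vec{b},j/J)+\expv f(\vec{c},j/J)}{m_j+1}
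\]
is non-negative on $T_k(\Gamma)$. Apply it to \eqref{eq:cert}. The polynomials $\pre_iV$ depend only on $w$, and the first branch adds $1/J$ to $w$. Therefore
\[
\Lambda_j(V)>\beta_{j+1}\quad(0\le j<2J),\qquad
\Lambda_j(V)>\tfrac12(\gamma_j+\gamma_{j-J})\quad(J\le j<2J).
\]
We have $m_j+1=m_{j+1}$ for $j<J$, and $m_j+1=m_{j+1}+2$ for $J\le j<2J$. Splitting $(m_j+1)\Lambda_j(V)$ accordingly gives
\begin{align*}
m_j\beta_j+\gamma_j&>m_{j+1}\beta_{j+1}&&(0\le j<J),\\
m_j\beta_j+\gamma_j&>m_{j+1}\beta_{j+1}+\gamma_j+\gamma_{j-J}&&(J\le j<2J).
\end{align*}
Add these $2J$ inequalities. Since $m_0=m_{2J}=0$, the two sides have the same sum, a contradiction.

\smallskip\noindent{\em The loop $Q_n$.}
The update of $\vec{t}$ has the fixed point $\tau_i:=2^{-2^{i-1}}$. Let $S:=\sum_i8^{-i}(t_i-\tau_i)^2$. On the guard $(t_i^2-\tau_i^2)^2\le4(t_i-\tau_i)^2$, so each iteration at least halves $S$. Hence on the guard
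\[
D_1(V_0+S)\ge(t_n^2+S)/2,\qquad D_2(V_0+S)\ge1/2 .
\]
The first bound is positive, because $S=0$ forces $t_n=\tau_n>0$. By compactness we obtain a quadratic pRSM as before.

Finally, take a proof of degree $k$ for $Q_n$ and the polynomial $V$ from Lemma~\ref{lem:basic}(b). Substituting $t_i=\tau_i$ commutes with $D_1$ and $D_2$, because $\tau$ is a fixed point. It yields \eqref{eq:cert} for $P_N$ with $N=2^{2^{n-1}}$. So $k\ge cN^{1/8}=c\cdot2^{2^{n-4}}$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following known results.
\begin{compactenum}[(i)]
\item Consider a formula with $m$ free variables and one block of $n$ quantified variables, whose integer polynomials have degree at most $\delta\ge2$ and bit size at most $\tau$. It has a quantifier-free equivalent with degrees $\delta^{O(n)}$ and bit size $\tau\delta^{O(nm)}$. A non-empty set in $\Rset^m$ defined without quantifiers by $\nu$ polynomials of degree at most $\delta$ and bit size at most $\tau$ has a point of norm at most $2^{(\tau+\log\nu)\delta^{O(m)}}$~\cite[Chapters~13 and~14]{BPR06}.
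\item If a point violates each inequality of a non-empty rational polyhedron of size $\poly(L)$ by at most $\theta$, then it is within distance $2^{\poly(L)}\theta$ of the polyhedron. This is Hoffman's bound~\cite{Hof52}, with the constant estimated by Cramer's rule.
\item Let $p$ be a form of degree $\delta$ with coefficients at most $B$ in modulus and with minimum $\lambda>0$ on the standard simplex. Then $(\sum_iy_i)^jp$ has non-negative coefficients for all $j\ge\delta^2B/\lambda$~\cite{PR01}.
\end{compactenum}

By Lemma~\ref{lem:basic}(a), some $V$ of degree at most $d$ has all $D_iV\ge2$ on $G$. This is a universal formula of size $\poly(L)$ and bounded degree in the coefficients of $V$. By (i), we can choose $V$ with coefficients bounded by $B=2^{2^{\poly(L)}}$. For a fixed number of program variables, the formula has boundedly many variables and $B=2^{\poly(L)}$.

Let $H$ be a rational box of size $\poly(L)$ that contains $G$ and its successors. Add a constant of size $B2^{\poly(L)}$ so that $V\ge1$ on $H$. By Lemma~\ref{lem:basic}(c), it remains to prove the following claim, and to apply it to $V$ on $H$ and to $D_iV-1$ on $G$.

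\smallskip\noindent{\em Claim.} Let $f$ have bounded degree and coefficients at most $B2^{\poly(L)}$. If $f\ge1$ on a non-empty rational polytope $P=\SAT{\{g_1,\dots,g_m\}}$ of size $\poly(L)$, then $f$ has a Handelman certificate of degree $B^22^{\poly(L)}$.

\smallskip
We reduce to the simplex, as in~\cite{PR01}. Since $P$ is bounded, the linear parts of the $g_i$ span the dual space and have a linear dependency with positive coefficients. After rescaling the $g_i$ by positive rationals of size $\poly(L)$ and adding a constant $g_0\ge0$, we may assume that $\sum_{i=0}^mg_i=1$. The affine map $\vec{g}=(g_0,\dots,g_m)$ is injective, so it has an affine left inverse $\pi$ of size $\poly(L)$.

Let $\theta(\vec{y}):=|\vec{y}-\vec{g}(\pi(\vec{y}))|$. For $\vec{y}$ in the standard simplex, $\pi(\vec{y})$ violates each inequality of $P$ by at most $\theta(\vec{y})$. The image of the simplex under $\pi$ is convex and contains $P$, and $f$ is Lipschitz on it with constant $B2^{\poly(L)}$. By (ii), $f(\pi(\vec{y}))\ge1-B'\theta(\vec{y})$ with $B'=B2^{\poly(L)}$. So the polynomial $f\circ\pi+B'^2\theta^2$ is at least $\frac34$ on the simplex. Homogenize it with $\sum_iy_i$, apply (iii), and substitute $\vec{y}=\vec{g}(\vec{x})$. Then $\theta$ becomes $0$ and $\sum_iy_i$ becomes $1$, which leaves the required certificate for $f$.\qed

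\section{Proof of Theorems~\ref{thm:walk}, \ref{thm:plane} and~\ref{thm:gamblers}}\label{app:walk}

\begin{lemma}\label{lem:cap}
Consider a fair walk in $\Rset^3$ with identity covariance whose guard is a cone $G$. Let $(K,h)$ be one of the pairs
\[
\big(\{z\ge0,\ 2z^2\ge3x^2+3y^2\},\ z(2z^2-3x^2-3y^2)\big),\qquad\big([0,\infty)^3,\ xyz\big),
\]
and suppose that $K\subseteq G$. Let $V\ge0$ and $DV\ge0$ on $G$, and let $V$ have degree $d\ge3$ and leading form $U$. Then $d=3$, and $U$ is harmonic, non-negative on $G$, and zero on $\partial K$.
\end{lemma}
\begin{proof}
By Taylor expansion, $DV$ equals $-\frac12\Delta U$ plus terms of degree less than $d-2$. Going to infinity along rays shows that $U\ge0$ and $\Delta U\le0$ on $G$.

In both cases $h$ is a harmonic cubic form that is positive inside $K$ and zero on $\partial K$. Its outer normal derivative $\partial_\nu h$ is negative almost everywhere on $\partial K$. Let $\mathbb{B}$ be the unit ball. Green's identity on $K\cap\mathbb{B}$ and Euler's identity on the sphere give
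\[
\int_{K\cap\mathbb{B}}h\,\Delta U=(d-3)\int_{K\cap\partial\mathbb{B}}hU+\int_{\partial K\cap\mathbb{B}}U\cdot(-\partial_\nu h).
\]
The left side is non-positive and both terms on the right are non-negative. So all three vanish. As $U$ is a non-zero form, this gives $\Delta U=0$, $d=3$, and $U=0$ on $\partial K$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:walk}]
The pRSM was given in Example~\ref{ex:cone}. A proof would give $V\in T(\Gamma_0)$ with $DV\ge1$ on $C$.

Suppose that $\deg V\ge3$, and apply Lemma~\ref{lem:cap} with the first pair. Apart from the origin, $K$ lies in the interior of $C$. So the harmonic polynomial $U$ attains its minimum $0$ over $C$ at an interior point. By the strong minimum principle $U=0$, which is absurd.

Hence $\deg V\le2$ and $DV=-\frac12\Delta V$. By Lemma~\ref{lem:lead}, the quadratic part of $V$ is a non-negative combination of squares of linear forms and of products $gg'$ with $g,g'\in\Gamma_0$. Such squares have non-negative Laplacian, and $\Delta(gg')=2\nabla g\cdot\nabla g'\ge0$ by \eqref{eq:acute}. Thus $DV\le0$, a contradiction.\qed
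\end{proof}

\begin{proof}[of Theorem~\ref{thm:plane}]
Let $\xi_i$ be the change of $g_i\in\Gamma$ in one step, and let $b$ bound all $|\xi_i|$. Suppose that $\expv\xi_i\xi_j=-c<0$ for some $i,j$. Then $V:=(g_i+b)(g_j+b)/c$ has $DV=1$, and Lemma~\ref{lem:basic}(c) with $H=\{g_i+b\ge0,\ g_j+b\ge0\}$ gives the proof.

Otherwise all $\expv\xi_i\xi_j\ge0$. We show that the expected termination time is then infinite from some valuation. If $\xi=0$ almost surely, this is clear. If the covariance of $\xi$ has rank one, the walk moves along a line, and no two $g_i$ have slopes of opposite sign along it. So $G$ contains a half-line in the direction of the walk. By Wald's identity the time to leave it has infinite expectation.

If the rank is two, the $\xi_i$ lie in a Euclidean plane of random variables, and their pairwise inner products are non-negative. So they lie in a right-angled sector. Hence there are affine coordinates $u,v$ on $\Rset^2$ whose increments are orthonormal and such that $G\supseteq\{u\ge0,\,v\ge0\}$. Let $b'$ bound these increments, start at $u_0=v_0>b'$, and let $T$ be the exit time from the quadrant.

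Suppose that $\expv T<\infty$. Since $\expv u_{T\wedge n}^2=u_0^2+\expv(T\wedge n)$, the stopped martingale $u_{T\wedge n}$ converges in $L^2$, and so does $v_{T\wedge n}$. Their product is a martingale, so $\expv u_Tv_T=u_0v_0>b'^2$. But at time $T$ one coordinate lies in $[-b',0)$ and the other is at least $-b'$. Thus $u_Tv_T\le b'^2$, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gamblers}]
Put $X_i:=x_i+1$, and let $H$ be the set where all $X_i\ge0$. We use Lemma~\ref{lem:basic} throughout.

\smallskip\noindent{\em The loop $A$.}
The steps are uncorrelated and their product is $-1$. So $D(X_1X_2X_3)=1$, which gives the Handelman proof.

Suppose that $V$ has a Putinar certificate over $\{x_1,x_2,x_3\}$ and that $DV\ge1$ on the guard. If $\deg V\le2$, its quadratic part is a sum of squares by Lemma~\ref{lem:lead}, so $DV\le0$. Otherwise Lemma~\ref{lem:cap} with the second pair shows that its leading form is $c\,x_1x_2x_3$ with $c>0$. By Lemma~\ref{lem:lead}, this equals $\sum_ix_i\sigma_i$, where the $\sigma_i$ are sums of squares of linear forms. Setting $x_3=0$ with $x_1,x_2>0$ shows that each linear form in $\sigma_1$ is a multiple of $x_3$. Likewise it is a multiple of $x_2$, so $\sigma_1=0$. By symmetry all $\sigma_i=0$, a contradiction.

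\smallskip\noindent{\em The loop $B$.}
Let $S:=\sum_iX_i$ and $V:=\sum_iX_i(2X_i-S)^2$, a cubic of the type found in Schur's inequality. The $i$-th term has Laplacian $10X_i+4(2X_i-S)$, so $\Delta V=-2S$. All third moments of $\xi$ vanish. Hence $DV=-\frac12\Delta V=S$ and $DV-1=4+\sum_ix_i$, which gives the Putinar proof.

If $V$ has a Handelman certificate over $\{x_1,\dots,x_5\}$, its coefficients are non-negative. All mixed moments of $\xi$ are non-negative too. So $\pre V\ge V$ on the guard, and $DV\ge1$ is impossible.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:rigid} and Theorem~\ref{thm:sdp}}\label{app:sdp}

\begin{proof}[of Lemma~\ref{lem:rigid}]
Write $x_S:=\prod_{j\in S}x_j$ for $S\subseteq[4]:=\{1,2,3,4\}$. Given $\iota$, the product of one, two or three distinct signs $e_j$ has mean $0$, and the product of all four has mean $-c_\iota/Z$. Also $\expv\rho_j=1$. So for both branches
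\begin{equation}\label{eq:multi}
D_ix_S=0\quad(S\ne[4]),\qquad D_ix_{[4]}=p/(6^4Z).
\end{equation}
On the guard, $\rho_jx_j+e_jy_{\iota_j}\ge x_j/2-|y_{\iota_j}|\ge0$. The first claim follows from Lemma~\ref{lem:basic}(c) with $H=\{x_1,\dots,x_4\ge0\}$.

Now let $V=\eta_\hd$ come from any pRSM, and fix $\vec{y}\in\Rset^5$. As polynomials in $\vec{x}$, both $V$ and $D_1V$ are non-negative whenever all $x_j$ are large. A non-zero polynomial with this property has a positive leading coefficient in every lexicographic order.

Suppose that $V(\cdot,\vec{y})\ne0$. Take such an order with $x_j$ most significant, and let $\lambda\vec{x}^\alpha$ be the leading term of $V(\cdot,\vec{y})$. The operator $\pre_1$ maps a monomial $\vec{x}^\gamma$ to $(\prod_i\expv\rho_i^{\gamma_i})\,\vec{x}^\gamma$ plus a combination of its proper divisors. So $D_1V$ has no monomial above $\vec{x}^\alpha$, and the coefficient of $\vec{x}^\alpha$ in it is $\lambda(1-\prod_i\expv\rho_i^{\alpha_i})$. This must be non-negative. Since $\expv\rho_i^m$ equals $1$ for $m\le1$ and exceeds $1$ for $m\ge2$, we get $\alpha_j\le1$. Thus $V(\cdot,\vec{y})$ has degree at most one in $x_j$.

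This holds for all $j$ and $\vec{y}$, so $V=\sum_Sq_S(\vec{y})\,x_S$ for some polynomials $q_S$. Put $q:=q_{[4]}$. By \eqref{eq:multi}, $D_1V=q\,p/(6^4Z)$. The coefficients of $x_{[4]}$ in $V$ and in $D_2V$ are $q(\vec{y})$ and $q(\vec{y})-q(2\vec{y})$. Letting $x_1=\dots=x_4\to\infty$ shows that both are non-negative. Therefore
\[
0\le q(\vec{y})\le\lim_{m\to\infty}q(2^{-m}\vec{y})=q(0).
\]
A bounded polynomial is constant, and $q\ne0$ because $D_1V\ge1$ on the guard.\qed
\end{proof}

The next lemma is the argument of~\cite{Sch18,Faw21} in the form that we need.

\begin{lemma}\label{lem:shadow}
\begin{compactenum}[(a)]
\item If $\varphi$ is continuous and $\varphi(0)>0$, then $\varphi M$ is not a finite sum of squares of $C^2$ functions on any neighbourhood of $0$.
\item Let $\mathcal{S}$ be a spectrahedral shadow of polynomials that are non-negative on $\Rset^4$. The points $\vec{a}$ such that $cM(\vec{u}-\vec{a})\in\mathcal{S}$ for some $c>0$ lie in a proper algebraic subset of $\Rset^4$.
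\end{compactenum}
\end{lemma}
\begin{proof}
(a) If $\varphi M=\sum_ih_i^2$, then $h_i=O(|\vec{u}|^2)$. So $h_i=q_i+o(|\vec{u}|^2)$ for quadratic forms $q_i$. Comparing terms of order four gives $\varphi(0)M=\sum_iq_i^2$, which is impossible.

(b) Let $\mathcal{S}=\{\pi(\vec{v})\mid\mathcal{B}(\vec{v})\succeq0\}$ be non-empty. Restrict $\vec{v}$ to the affine hull of the feasible set, and restrict $\mathcal{B}$ to the orthogonal complement of the common kernel of the feasible matrices. Then $\mathcal{B}(\vec{v})\succ0$ at relative interior points. Append to $\mathcal{B}$ a diagonal block equal to $1$.

For each $\vec{u}$, the affine function $\vec{v}\mapsto\pi(\vec{v})(\vec{u})$ is non-negative on the feasible set. Strong semidefinite duality gives a square matrix $Y(\vec{u})$ such that
\[
\pi(\vec{v})(\vec{u})=\mathrm{tr}\big(\mathcal{B}(\vec{v})\,Y(\vec{u})Y(\vec{u})^{\mathrm T}\big)\qquad\text{for all }\vec{v},
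\]
where the appended block absorbs the optimal value. By semialgebraic choice we may take $Y$ semialgebraic. It is then $C^2$ outside a proper algebraic set~\cite{BCR98}. For feasible $\vec{v}$, the polynomial $\pi(\vec{v})$ is the sum of the squares of the entries of $\mathcal{B}(\vec{v})^{1/2}Y(\vec{u})$. By (a), it cannot equal $cM(\vec{u}-\vec{a})$ with $c>0$ if $\vec{a}$ is outside that algebraic set.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sdp}]
Since $p_{\vec{a}}\ge1$, Lemma~\ref{lem:rigid} gives the common pRSM. It also shows that, for every pRSM of $R_{\vec{a}}$, the three displayed conditions of Definition~\ref{def:prsm} for the first branch add up to $c\,p_{\vec{a}}-3$ with $c>0$.

\smallskip\noindent(a)
If the pRSM is certified at level $l$, then $c\,p_{\vec{a}}-3$ lies in $K=K_i+K_j+K_m$ for some $i,j,m\le l$. Consider the members of $K$ that depend only on $\vec{y}$ and have degree at most four. They are non-negative on $\Rset^5$, because every $\vec{y}$ occurs in $G_2$. Take their homogeneous parts of degree four and substitute $\vec{y}=(\vec{u},1)$. The result is a spectrahedral shadow of non-negative polynomials on $\Rset^4$. It depends only on $(i,j,m)$, and it contains $cM(\vec{u}-\vec{a})$.

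Lemma~\ref{lem:shadow}(b), applied to each of the finitely many triples, gives the algebraic set. A proper algebraic set misses some rational point of $[0,1]^4$, and a countable union of such sets has measure zero.

\smallskip\noindent(b)
The multiplier $\theta:=1+|\vec{x}|^2+|\vec{y}|^2$ is a sum of squares, so we may use the same power $\theta^m$ in all conditions. As in Lemma~\ref{lem:basic}(b), we get $\theta^m(c\,p_{\vec{a}}-3)\in T(\Gamma_2)$. By Lemma~\ref{lem:lead}, its leading form
\[
c\,(|\vec{x}|^2+|\vec{y}|^2)^m\,M(y_1-a_1y_5,\dots,y_4-a_4y_5)
\]
has a certificate over the forms $x_j$ and $x_j\pm2y_i$ with $i\ge1$. Substitute $\vec{x}=(3,3,3,3)$ and $\vec{y}=(\vec{a}+\vec{u},1)$. All these forms are positive at $\vec{u}=0$, so they have smooth square roots nearby. This contradicts Lemma~\ref{lem:shadow}(a).\qed
\end{proof}

\end{document}
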